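# On-Device Minimum Cuts for Public-Private Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the on-device public-private model of Epasto, Esfandiari and Mirrokni, a central machine sees only the public graph and sends one short message to each node. A user then computes from the messages of her private contacts, and her private graph is a star. We ask how much this shape matters, and we answer the question for the value of the global minimum cut.

Let the public graph be connected, with $n$ nodes and polynomially bounded integer weights. For a private star of any size, $O(\log^2 n)$-bit messages give the exact value. For weighted private graphs on $t$ nodes, $O(2^t\log^2 n)$ bits give the exact value, and for $t\le\log_2 n$ two stars already require $\Omega(2^t/t^{3/2})$ bits. Our main result is that approximation removes the dependence on the private graph. With high probability, messages of $O(\epsilon^{-2}\log^4 n)$ bits give a $(1+\epsilon)$-approximation for all private graphs simultaneously, whatever their size, shape and weights. This guarantee requires $\Omega(\epsilon^{-2})$ bits when $\epsilon\ge n^{-1/2}$.

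## 1 INTRODUCTION

Each user of a network with private links sees a different graph. Epasto, Esfandiari and Mirrokni [11] proposed a model in which she can analyze her graph without telling the provider anything. The provider summarizes the public data in one message per node, and the user collects the messages of her contacts. They showed that short messages suffice for several recommendation problems and for counting connected components.

Consider an organization that adds private links to a public network. It knows that the result is connected, and it wants to know how much capacity must fail to disconnect it. The weakest cut may lie far from every private link, or it may divide their endpoints in any of exponentially many ways. The provider must write the messages without knowing which nodes will be read together. Moreover, the links need not share an endpoint, as they do in [11].

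In this paper, we ask whether a device can compute this minimum cut, and whether the star shape matters. For connected public graphs with polynomially bounded integer weights, we obtain the following message sizes in bits.

| Private graph | Answer | Upper bound | Lower bound |
|---|---|---|---|
| One weighted star | exact | $O(\log^2 n)$ | |
| Weighted, on $t$ nodes | exact | $O(2^t\log^2 n)$ | $\Omega(2^t/t^{3/2})$ for $t\le\log_2 n$ |
| Arbitrary | $1+\epsilon$ | $O(\epsilon^{-2}\log^4 n)$ | $\Omega(\epsilon^{-2})$ for $\epsilon\ge n^{-1/2}$ |
| Any $f$ unit edges | exact | $O(f^2\log^4 n)$ | |

In the last two rows the preprocessing is randomized, and with high probability it is correct for all private graphs at once. Both lower bounds use only two stars.

The third row is our main result. A cut sparsifier [4] answers the same queries, but the device would need all of its $\tilde O(n/\epsilon^2)$ bits. We use the same total space up to logarithmic factors, and a query on $t$ nodes reads only the $\tilde O(t/\epsilon^2)$ bits stored at those nodes. The second row also gives a centralized oracle with linear space and constant query time for the exact minimum cut after any constant number of weighted edge insertions. The classical linear-space structures handle one or two unit insertions [8, 9].

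Section 2 defines the model, and section 3 contains the algorithms and lower bounds. Section 4 discusses earlier work, and section 5 concludes.

## 2 ON-DEVICE MODEL OF COMPUTATION

**Public and private graphs.** The public graph $G=(V,E,w)$ is undirected and connected. It has $n\ge2$ nodes and positive integer weights bounded by a fixed polynomial in $n$. A *word* has $O(\log n)$ bits.

A user $u$ holds a private graph $H$, with arbitrary nonnegative weights, on a set $S\subseteq V$ that contains $u$. We call the nodes of $S$ *terminals* and write $t=|S|$. The *trace* of a set $X$ on $S$ is $X\cap S$.

Let $\delta(X)$ and $\delta_H(X)$ be the weights of the public and private edges leaving $X$. Let $\lambda(K)$ denote the minimum cut value of a graph $K$. The user wants the number
$$\lambda^+=\min_{\emptyset\ne X\subsetneq V}\big(\delta(X)+\delta_H(X)\big).$$
A $(1+\epsilon)$-approximation, for $0<\epsilon\le1$, is a number in $[\lambda^+,(1+\epsilon)\lambda^+]$.

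**The communication protocol.** The central machine computes a message $\sigma_v$ for each node $v$ from $G$ alone. The device of $u$ sees only $H$ and $(\sigma_v)_{v\in S}$. When every other terminal is a contact of $u$, this is the one-round exchange of [11]. More distant terminals, which the original public-private model [7] allows, have their messages relayed. Query times count arithmetic operations.

**Guarantees.** Nothing is sent to the central machine, and no message depends on private data.

## 3 ALGORITHMIC RESULTS FOR MINIMUM CUTS

### 3.1 Basic tools

Every undirected cut function is *posimodular*:
$$\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y).\tag{1}$$
We also use the following four known structures, all computable in polynomial time.

**Extreme sets [21, 23].** A nonempty set $X$ is *extreme* if $\delta(Y)>\delta(X)$ whenever $\emptyset\neq Y\subsetneq X$. The extreme sets form a laminar family.

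**Cut trees [13].** There is a weighted tree on $V$ in which each edge has the value in $G$ of the cut that it induces. That cut is a minimum cut of $G$ between the endpoints of the edge.

**Tree packings [12, 22].** If a weighted graph has minimum cut at least $\theta>0$, there is a distribution on polynomially many spanning trees $T$ with $\Pr[e\in T]\le 2w_e/\theta$ for every edge $e$.

**Sampling by strength [4].** The *strength* $s_e$ is the largest minimum cut value of an induced subgraph containing $e$. For $0<\eta<1$ and a suitable integer $\rho=\Theta(\eta^{-2}\log n)$, keep each edge independently with probability $p_e=\min\{1,\rho w_e/s_e\}$ and give it weight $w_e/p_e$. With high probability, every cut is preserved within a factor $1\pm\eta$.

For an integer threshold $\tau\ge1$, call a nonempty set $X\subseteq V$ *light* if $\delta(X)<\tau$. In particular, $V$ is light. Let $a(x)$ be the largest number of disjoint nonempty sets that each have $\delta\le x$. The first part of the next lemma is familiar from source location [2].

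**Lemma 1.** *The minimal light sets are disjoint. Choosing one node from each gives a root set $R$, of size $a(\tau-1)$, that meets every light set. The light sets with any given trace on $R$ form a chain under inclusion.*

*Proof.* Suppose two distinct minimal light sets $X,Y$ intersect. Then $X\setminus Y$ and $Y\setminus X$ are nonempty and not light, contradicting (1). Every light set contains a minimal one, which gives the second claim.

If two light sets have the same trace on $R$, both of their differences avoid $R$. Each nonempty difference therefore has $\delta\ge\tau$. By (1), one of the differences is empty. □

Minimal light sets are extreme, so they, $R$ and $a(\cdot)$ are computable in polynomial time. To search a chain, we distribute the usual doubling table for range minima.

**Lemma 2.** *Let $\emptyset\ne Y_1\subsetneq\dots\subsetneq Y_r\subseteq U\subseteq V$ have one-word values $c_1,\dots,c_r$. The nodes of $U$ have labels of $O(\log n)$ words such that the labels of any nonempty $S'\subseteq U$ determine the distinct traces $Y_i\cap S'$ and the least $c_i$ for each trace. There are at most $|S'|+1$ traces.*

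*Proof.* Let the position $p(v)$ be the first $i$ with $v\in Y_i$, or $r+1$ if there is none. Node $v$ stores $p=p(v)$. For $0\le h\le\lceil\log_2 n\rceil$, it also stores the minima of $c$ over the windows $[p,p+2^h)$ and $[p-2^h,p)$, clipped to $[1,r]$.

The positions of $S'$ divide $[1,r]$ into intervals of constant trace. An interval $[p,p')$ between consecutive positions is the union of two stored windows, with $h=\lfloor\log_2(p'-p)\rfloor$. The first and last intervals are stored windows themselves. □

### 3.2 One private star

Suppose that all private edges are incident to $u$. Arrange the extreme sets in a tree rooted at $V$. Decompose this tree into paths: $V$ is a path by itself, and every other non-leaf set continues into its largest child. A node belongs to the top set of $O(\log n)$ paths, since moving to a child other than the largest at least halves the size.

The *children* of a path are the paths that hang from it. Sort them by the value $\delta$ of their top sets. For each path $Y_1\subsetneq\dots\subsetneq Y_r$ with $v\in Y_r$, the message $\sigma_v$ contains the following, where they exist:

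- the names of the path and its parent, and its rank among its siblings;
- the values $\delta$ of the top sets of its next sibling and of its first child;
- $p(v)$, $\delta(Y_r)$ and $\delta(Y_{p(v)-1})$.

A path is *hit* if its top set meets $S$. The device outputs the least value of $\delta+\delta_H$ over two kinds of candidates.

1. On each hit path other than the root, it tries $Y_r$ and the sets $Y_{p(v)-1}$ for $v\in S\cap Y_r$. The positions determine their traces on $S$.
2. For each hit path, it tries the top set of the first child that is not hit. This child is either the first child or the successor of a hit child, so its value is known.

**Theorem 3.** *For every weighted private star, this algorithm computes $\lambda^+$ exactly. It uses deterministic polynomial preprocessing, $O(\log^2 n)$-bit messages and $\tilde O(t)$ query time.*

*Proof.* Every candidate is a cut. Let $X$ be inclusion-minimal among the optimal sets that avoid $u$. On sets avoiding $u$, the function $\delta_H$ is monotone under inclusion. Hence $X$ is extreme.

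If the path of $X$ is hit, take the largest set on that path with the same trace on $S$. It is a candidate of the first kind, and its value $\delta$ is at most $\delta(X)$.

Otherwise, ascend to the last path that is not hit. Its top set is extreme, contains $X$ and avoids $S$. The candidate of the second kind at its parent therefore has value at most $\delta(X)$.

Sorting the positions on each hit path and taking prefix sums evaluates $\delta_H$ on all candidates in $\tilde O(t)$ time. □

### 3.3 Exact cuts for general private graphs

Fix a bound $t<n$ on the number of terminals. Let $\tau^*$ be the least integer with $a(\tau^*)\ge t+1$. At threshold $\tau^*$, Lemma 1 gives at most $t$ roots. So the light sets other than $V$ form at most $2^t$ chains.

Each node receives $\tau^*$ and its label from Lemma 2 for every chain, with $U=V$ and values $\delta$. The device outputs
$$\min\Big\{\tau^*,\ \min_{X\ne V\text{ light}}\big(\delta(X)+\delta_H(X)\big)\Big\}.\tag{2}$$

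**Theorem 4.** *For every weighted private graph on at most $t$ nodes, this algorithm computes $\lambda^+$ exactly with $O(2^t\log^2 n)$-bit messages. Preprocessing takes $2^t\,\mathrm{poly}(n)$ time, and a query takes $2^t\,\mathrm{poly}(t,\log n)$ time.*

*Proof.* There are $t+1$ disjoint nonempty sets with $\delta\le\tau^*$, and one of them avoids $S$. Thus $\lambda^+\le\tau^*$. If the inequality is strict, every optimal set is light. Hence (2) equals $\lambda^+$.

The value $\delta_H(X)$ depends only on $X\cap S$, so Lemma 2 evaluates (2). There are at most $2^tn$ light sets. They can be listed by assigning nodes to sides one at a time and pruning with a maximum flow computation. □

Storing each chain once, with a linear-space range minimum structure, gives a centralized oracle with $O(2^tn)$ words and $2^t\,\mathrm{poly}(t)$ query time.

### 3.4 Approximate cuts for all private graphs

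We now remove the dependence on $t$. Suppose that $G$ has many disjoint sets of small cut value. If the terminals miss one of them, it gives an upper bound on $\lambda^+$. If they meet all of them, the device can read a long string that has been divided among these sets. We show that such a string, together with short individual labels, describes the cuts at the next threshold.

#### 3.4.1 Decomposing the public graph

Fix a threshold $\tau$ with root set $R$, and let $k=|R|$. A set $X$ *splits* $P$ if $\emptyset\ne X\cap P\ne P$. Call $P$ *rigid* if no light set splits it. Call $P$ *thin* if it avoids $R$, has $\delta(P)<2\tau$, and every cut of $G[P]$ has value at least $\tau/4$.

**Lemma 5.** *In polynomial time, $V$ can be partitioned into at most $6k$ parts, each rigid or thin, with total weight at most $5k\tau$ between parts. A light set splits at most three parts.*

*Proof.* In a cut tree, contract all edges of weight at least $\tau$. Each resulting node is a rigid set, and each remaining edge induces a cut of value less than $\tau$. In particular, every leaf is light and so meets $R$.

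Mark the nodes that meet $R$ or have degree at least three. There are at most $2k$ of them, and each becomes a rigid part. The unmarked nodes form at most $2k$ paths. The union $P$ of such a path avoids $R$ and is bounded by two tree edges, so $\delta(P)<2\tau$. At most $4k$ tree edges touch marked nodes. The weight between the sets defined so far is therefore at most $4k\tau$.

If one of these graphs $G[P]$ has a cut of value less than $\tau/4$, divide $P$ along it. Each half has $\delta\ge\tau$, and the two values sum to less than $5\tau/2$. So each half has $\delta<2\tau$. A second such division would give three sets avoiding $R$ whose values sum to less than $3\tau$, which is impossible. The resulting sets are thus thin, and the divisions add weight at most $k\tau/2$.

Finally, splitting a thin part costs at least $\tau/4$ on edges inside that part. □

Let $\eta=\epsilon/25$. Sample one graph $\tilde G$ by strength with accuracy $\eta$, and write $\tilde\delta$ for its cut function. Its weights are multiples of $1/\rho$. We may assume $\epsilon>1/n$, since otherwise a message can contain all of $G$. Each weight then fits in $O(1)$ words. The partitions are always computed from $G$, independently of the sample.

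**Lemma 6.** *With high probability, $\tilde G$ has $O(k\eta^{-2}\log n)$ edges between different parts.*

*Proof.* We bound the sum of $w_e/s_e$ over the edges between parts. Those of strength at least $\tau/4$ contribute at most $20k$, by Lemma 5.

For the others, start from $V$ and repeatedly divide a set along a minimum cut of its induced subgraph, as long as that cut has value less than $\tau/4$. Suppose $q$ sets remain. At most $k$ of them are light, so $(q-k)\tau\le2(q-1)\tau/4$, and hence $q\le2k$.

Every edge of strength less than $\tau/4$ is cut by some division. The edges in a division of value $c$ have strength at least $c$, so they contribute at most $1$ in total.

The expected number of sampled edges between parts is thus at most $22k\rho$. A Chernoff bound completes the proof. □

From now on, assume that $\tilde G$ preserves all cuts within $1\pm\eta$.

#### 3.4.2 Cuts inside a thin part

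Fix a thin part $P$. For $Y\subseteq P$, let $d_P(Y)$ be the weight in $\tilde G$ between $Y$ and $P\setminus Y$. Let $b_P(Y)$ be the weight in $\tilde G$ between $Y$ and $V\setminus P$. Then $\tilde\delta(Y)=d_P(Y)+b_P(Y)$, and $b_P$ is additive over nodes.

Put $\theta=(1-\eta)\tau$. Every nonempty $Y\subseteq P$ has $\tilde\delta(Y)\ge\theta$, and $b_P(P)\le2(1+\eta)\tau\le3\theta$. Define
$$\mathcal Y_P=\{Y:\ \emptyset\ne Y\subsetneq P,\ \ d_P(Y)\le(1-\eta)\theta\}.$$

**Lemma 7.** *In polynomial time, one can find $O(\log(1/\eta))$ linear orders of $P$ and a partition of $\mathcal Y_P$ into $O(\eta^{-2})$ chains with the following property. Each chain has a representative $M\subseteq P$ that is a union of $O(1)$ intervals in one of the orders, and $b_P(Y\triangle M)<\eta\theta$ for every $Y$ in the chain.*

*Proof.* Define the distance between $Y$ and $Y'$ as $b_P(Y\triangle Y')$. Let $\mathcal M\subseteq\mathcal Y_P$ be a maximal family with pairwise distances at least $\eta\theta$. Assign each member of $\mathcal Y_P$ to a representative in $\mathcal M$ at distance less than $\eta\theta$.

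If two incomparable sets $Y,Y'$ had the same representative, posimodularity of $d_P$ would give
$$2\theta\le\tilde\delta(Y\setminus Y')+\tilde\delta(Y'\setminus Y)\le d_P(Y)+d_P(Y')+b_P(Y\triangle Y')<2\theta.$$
So each class is a chain.

Next we bound $|\mathcal M|$. In $\tilde G$, contract $V\setminus P$ to a node $o$. The resulting graph has minimum cut at least $\theta$. Draw a tree $T$ from its packing and root it at $o$. Say that $T$ *fits* $Y$ if $o$ has degree at most $36$ in $T$ and at most two tree edges join $Y$ to $P\setminus Y$.

The expected degree of $o$ is at most $6$. For $Y\in\mathcal Y_P$, the expected number of tree edges from $Y$ to $P\setminus Y$ is at most $2$. By Markov's inequality, $T$ fits $Y$ with probability at least $1-\frac16-\frac23=\frac16$.

A set $Y\subseteq P$ is the symmetric difference of the subtrees below the tree edges that leave $Y$. When $T$ fits $Y$, these edges are some of the at most $36$ edges at $o$, and at most two others. Subtrees are intervals in depth-first order, so $Y$ is a union of $O(1)$ intervals.

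We claim that one tree fits $O(\eta^{-2})$ members of $\mathcal M$. Lay out $P$ on the real line in depth-first order, giving node $v$ length $b_P(\{v\})$. Let $h=\eta\theta/4$. A subtree occupying $[\alpha,\beta]$ has *type* $(\lfloor\alpha/h\rfloor,\lfloor\beta/h\rfloor)$.

Each coordinate of a type takes $O(1/\eta)$ values. Since subtrees are laminar, no two types $(i,j)$ and $(i',j')$ satisfy $i<i'<j<j'$. The types are thus loops or noncrossing chords on $O(1/\eta)$ points, so there are $O(1/\eta)$ of them.

Two subtrees of the same type have distance less than $2h$. Hence two fitted sets that use the same edges at $o$, and whose other edges have the same types, have distance less than $4h=\eta\theta$. They cannot be distinct members of $\mathcal M$. This proves the claim.

A random tree fits at least a sixth of $\mathcal M$ in expectation, so $|\mathcal M|=O(\eta^{-2})$. Repeatedly choose a tree that fits at least a sixth of the remaining representatives. After $O(\log(1/\eta))$ trees none remain, and we take the depth-first orders of these trees.

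Each tree fits $O(n^2)$ sets, and each member of $\mathcal Y_P$ is fitted by some tree of the packing. So $\mathcal Y_P$ can be listed, and the whole construction carried out, in polynomial time. □

#### 3.4.3 The algorithm

Set $\tau_0=1$. Let $\tau_j$ be the least integer $x>\tau_{j-1}$ such that $x=2\tau_{j-1}$ or $a(x)>2a(\tau_{j-1})$. Stop once $\tau_j\ge2w(E)$. Each step doubles the threshold or the value of $a$, so there are $O(\log n)$ thresholds. The number $k_j=a(\tau_j-1)$ of roots at threshold $\tau_j$ satisfies
$$k_j\le2a(\tau_{j-1}),\qquad\text{and also}\qquad\tau_j\le2\tau_{j-1}.\tag{3}$$

> **Algorithm 1: Approximate minimum cut.**
>
> **Preprocessing.** Sample $\tilde G$. For each $j\ge1$:
>
> 1. Apply Lemma 5 at threshold $\tau_j$, and apply Lemma 7 to each thin part.
> 2. Form a string $\Gamma_j$ that lists the parts. For each chain, it gives the intervals of the representative and the least value of $d_P$. For each edge of $\tilde G$ between parts, it gives the weight, the two parts, and the ranks of the endpoints in the orders of those parts that are thin.
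> 3. Take $a(\tau_{j-1})$ disjoint nonempty sets with $\delta\le\tau_{j-1}$. Divide $\Gamma_j$ into that many numbered shares of equal length. Send share $i$ to every node of set $i$.
> 4. Send each node $\tau_{j-1}$, $\tau_j$, $a(\tau_{j-1})$ and the name of its part $P$. If $P$ is thin, add the node's label from Lemma 2 for each chain of $P$, with values $d_P$.
>
> **Query.** For each $j\ge1$:
>
> 5. If a share of $\Gamma_j$ is missing, record $\tau_{j-1}$ and move to the next $j$.
> 6. Otherwise, try every choice of at most three thin parts, with one chain of each chosen part $P$ and one trace on $S\cap P$ that occurs in that chain. Let $M_P$ be the representative of the chain. Let $Y_P$ minimize $d_P$ among the members of the chain with that trace.
> 7. For each choice, build a graph $K$ whose nodes are the parts, with each chosen $P$ replaced by $Y_P$ and $P\setminus Y_P$. Join these two nodes with weight $d_P(Y_P)$. Add the private edges. Add the edges listed in $\Gamma_j$, attaching an endpoint in a chosen $P$ to $Y_P$ if it lies in $M_P$, and to $P\setminus Y_P$ otherwise.
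> 8. If $K$ has at least two nodes, record $(\lambda(K)+3\eta\tau_j)/(1-\eta)$.
>
> Output the least recorded value.

The device does not learn the set $Y_P$. It needs only $d_P(Y_P)$ and $Y_P\cap S$. Lemma 2 provides these when $P$ contains a terminal, and $\Gamma_j$ provides them otherwise.

**Theorem 8.** *Algorithm 1 has polynomial preprocessing time. With high probability, its messages have $O(\epsilon^{-2}\log^4 n)$ bits and, simultaneously for all weighted private graphs, it returns a $(1+\epsilon)$-approximation of $\lambda^+$ in $\mathrm{poly}(t,1/\epsilon,\log n)$ time.*

*Proof.* Condition on $\tilde G$ preserving all cuts and satisfying Lemma 6 at every threshold. This event does not depend on $H$.

*Message size and time.* The string $\Gamma_j$ has $O(k_j\eta^{-2}\log^2 n)$ words. By (3), a share has $O(\eta^{-2}\log^2 n)$ words. Step 4 adds $O(\eta^{-2}\log n)$ words. Summing over the thresholds gives the stated number of bits.

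If all shares of $\Gamma_j$ are present, then $t\ge a(\tau_{j-1})$, so there are $O(t)$ parts. Step 6 then has $O((t/\eta^2)^3)$ choices. Each requires one minimum cut computation on $O(t)$ nodes.

*Every recorded value is at least $\lambda^+$.* If a share is missing, some nonempty set with $\delta\le\tau_{j-1}$ avoids $S$. Hence $\lambda^+\le\tau_{j-1}$.

Now consider a graph $K$. Its nodes partition $V$ into nonempty sets, so each cut of $K$ corresponds to a nonempty proper subset $Z$ of $V$. The graph $K$ differs from the corresponding contraction of $\tilde G+H$ only in the edges of $\tilde G$ between parts that have an endpoint in some $Y_P\triangle M_P$. These edges weigh at most $3\eta\tau_j$ in total. Therefore
$$\delta_K(Z)+3\eta\tau_j\ \ge\ \tilde\delta(Z)+\delta_H(Z)\ \ge\ (1-\eta)\lambda^+.$$

*Some recorded value is at most $(1+\epsilon)\lambda^+$.* Let $X$ be an optimal set, and take the least $j$ with $\delta(X)\le(1-3\eta)\tau_j$. Such a $j$ exists, and $j\ge1$ because $\delta(X)\ge1$. By minimality and (3),
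$$\tau_{j-1}<\frac{\lambda^+}{1-3\eta}\le(1+\epsilon)\lambda^+\qquad\text{and}\qquad\tau_j\le3\lambda^+.$$
If a share of $\Gamma_j$ is missing, step 5 records a suitable value.

Otherwise, note that $X$ is light at threshold $\tau_j$. It splits at most three parts, all of them thin. For each of these,
$$d_P(X\cap P)\le\tilde\delta(X)\le(1+\eta)(1-3\eta)\tau_j\le(1-\eta)^2\tau_j,$$
so $X\cap P\in\mathcal Y_P$. Consider the choice in step 6 given by these parts, the chains containing the sets $X\cap P$, and the traces of these sets.

Obtain $Z$ from $X$ by replacing each such $X\cap P$ with $Y_P$. Then $Z$ is a nontrivial cut of $K$, and $Z\cap S=X\cap S$. Inside each chosen part, $d_P(Y_P)\le d_P(X\cap P)$. An edge of $\tilde G$ between parts crosses this cut of $K$ exactly when it leaves $X$, unless it has an endpoint in some $(X\cap P)\triangle M_P$. Thus
$$\lambda(K)\le\tilde\delta(X)+\delta_H(X)+3\eta\tau_j\le(1+\eta)\lambda^++3\eta\tau_j.$$
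Step 8 records at most $\frac{1+19\eta}{1-\eta}\lambda^+\le(1+\epsilon)\lambda^+$. □

### 3.5 Unweighted private graphs

The private edges in [11] are unweighted. For such edges, exact answers need only polynomially many bits.

**Theorem 9.** *For any given $f\ge1$, polynomial preprocessing produces, with high probability, $O(f^2\log^4 n)$-bit messages that determine $\lambda^+$ exactly for every private graph of at most $f$ unit edges. The query time is $\mathrm{poly}(f,\log n)$.*

*Proof.* Let $\lambda=\lambda(G)$, so that $\lambda^+\le\lambda+f$. If $\lambda<4f$, apply Theorem 8 with $\epsilon=1/(5f)$. The error is less than $1$, and we round down.

Suppose $\lambda\ge4f$, and put $t=2f+1$. If $t\ge n$, send the whole graph. Otherwise, run the algorithm of section 3.3 with $\tau^*$ replaced by $\min\{\tau^*,\lambda+f\}$. This is still an upper bound on $\lambda^+$, so (2) remains correct, and there are still at most $t$ roots. It suffices to show that there are $O(f^2)$ nonempty chains.

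Take one set from each chain. These sets have distinct traces on $R$ and cut values less than $5\lambda/4$. A random tree from a packing of $G$ crosses each of them at most $5/2$ times in expectation, and hence at most twice with probability at least $1/6$.

A set crossed at most twice by a rooted tree is, up to complementation, the symmetric difference of at most two subtrees. The subtrees have $O(|R|)$ distinct traces on $R$, since these traces are laminar. One tree therefore accounts for $O(|R|^2)$ of our sets, and there are $O(|R|^2)=O(f^2)$ sets in all. □

### 3.6 Hardness results for two stars

We use the indexing problem. Alice holds $N$ bits, and Bob must recover a bit of his choice from one message with probability at least $2/3$. This requires $\Omega(N)$ bits of communication [18].

**Theorem 10.** *Let $4\le t\le\log_2 n$. Computing $\lambda^+$ exactly for weighted private graphs on at most $t$ nodes requires messages of $\Omega(2^t/t^{3/2})$ bits. This holds even if the private graph consists of two stars, all weights are integers of size $O(n\log n)$, and each query may fail with probability $1/3$.*

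*Proof.* Let $q$ be the largest even integer at most $t-2$. Let $Q$ be a set of $q$ nodes, and list its subsets of size $q/2$ as $A_1,\dots,A_N$. Then $N=\Omega(2^t/\sqrt t)$. Put $D=2qN$.

Given $y\in\{0,1\}^N$, Alice builds a path $x_0,\dots,x_N$ whose $i$-th edge $x_{i-1}x_i$ has weight $D+y_i$. For $z\in Q$, define the nondecreasing sequence
$$g_z(0)=0,\qquad g_z(i)=i+\mathbf 1[z\in A_i]\quad(1\le i\le N),\qquad g_z(N+1)=N+1.$$
She joins $z$ to $x_i$ with weight $g_z(i+1)-g_z(i)$, omitting edges of weight zero. She pads the graph to $n$ nodes with leaves attached to $x_0$ by edges of weight $2D$. She sends Bob the messages of $Q\cup\{x_0,x_N\}$.

To learn $y_j$, Bob privately joins $x_0$ to $A_j$ and $x_N$ to $Q\setminus A_j$, using edges of weight $2D$. A cut of value less than $2D$ contains no private edge, no padding edge and at most one path edge. Since it is nontrivial, it contains exactly one path edge. If this is the $i$-th edge, the cut has value
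$$D+y_i+\sum_{z\in A_j}\big(N+1-g_z(i)\big)+\sum_{z\in Q\setminus A_j}g_z(i)=D+\frac{qN}{2}+y_i+2|A_i\setminus A_j|.$$
The minimum is attained at $i=j$ and is less than $2D$. Hence $\lambda^+=D+qN/2+y_j$, and the $q+2$ messages must contain $\Omega(N)$ bits in total. □

Adding private unit edges from $x_0$ to the nodes of the second star increases the answer by exactly $q/2+1$. So the bound also holds when every other terminal is a direct contact of the user $x_0$.

**Theorem 11.** *Let $n^{-1/2}\le\epsilon\le1/4$. Suppose that, with probability at least $3/4$, a scheme gives a $(1+\epsilon)$-approximation simultaneously for all weighted private graphs consisting of two stars. Then it needs messages of $\Omega(\epsilon^{-2})$ bits.*

*Proof.* Andoni et al. [1] prove that, for $n^{-1/2}<\gamma<1$, a sketch preserving all cuts of an unweighted $n$-node graph within $1\pm\gamma$, with probability at least $3/4$, needs $\Omega(n/\gamma^2)$ bits.

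Given such a graph $F$, form $G$ by giving its edges weight $n^2$ and adding a Hamiltonian path of unit edges. To query a cut $A$, take private stars spanning $A$ and $V\setminus A$, with edge weights greater than $w(E)$. Then $\lambda^+=n^2\delta_F(A)+r$ for some $1\le r<n$.

An estimate below $n^2$ occurs exactly when $\delta_F(A)=0$. Any other estimate, divided by $n^2$, is within a factor $1+3\epsilon$ of $\delta_F(A)$. The $n$ messages together are therefore a cut sketch with $\gamma=3\epsilon$. □

## 4 RELATED WORK

**Public-private models.** Chierichetti et al. [7] introduced public-private graphs in a centralized setting. Epasto et al. [11] introduced the on-device model, where they count connected components and show that doing so with short messages requires communication between devices. They do not consider minimum cuts or private graphs other than stars.

**Minimum cuts under insertions.** The cactus of Dinitz, Karzanov and Lomonosov [8] represents all minimum cuts. Dinitz and Nutov [9] also represent the cuts of value $\lambda+1$. These structures determine the effect of one and two unit insertions, respectively. Bhanja [5] gives two-edge sensitivity oracles for Steiner cuts, and Benczúr [3] represents the cuts below $6\lambda/5$. The cuts relevant here can exceed $\lambda$ by a large factor. Dynamic algorithms such as [10] process updates quickly, but they need access to a structure for the whole graph.

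**Labels and vertex sparsifiers.** Katz et al. [16] give labels for the minimum cut between two nodes. Labels under failures are studied in [14, 20]. For a terminal set known in advance, vertex sparsifiers preserve terminal cuts up to a given value $c$ [6, 19]. Krauthgamer and Rika [17] show that storing all terminal cut values exactly requires exponential space. Theorem 10 is in the same spirit, with the added requirement that each queried cut be globally minimum. We know of no earlier scheme with polylogarithmic labels that gives a $(1+\epsilon)$-approximate minimum cut after arbitrary insertions.

**Techniques.** Extreme sets come from connectivity augmentation [23], and Theorem 3 is a short application of them with heavy paths. Finding small cuts through packed trees that cross them at most twice is Karger's method [15]. Distributing shares of one string among labels was used for fault-tolerant connectivity by Long, Pettie and Saranurak [20]. The main new ingredients here are the decomposition in Lemma 5, the chain cover in Lemma 7, and the choice of thresholds under which a missing share itself supplies an answer.

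## 5 CONCLUSIONS

For exact weighted minimum cuts, the star assumption of the on-device model is essential. One star of any size needs polylogarithmic messages, while two stars with logarithmically many nodes need nearly linear ones. For $(1+\epsilon)$-approximation the assumption can be dropped, and $\epsilon^{-2}$ is the right message size up to logarithmic factors when $\epsilon\ge n^{-1/2}$. It remains open whether the query time of Algorithm 1 can be made nearly linear in the size of the private graph, and whether the quadratic dependence on $f$ in Theorem 9 is necessary.
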